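# The Trellis Size of Joint LP Decoding Near the Symmetric Information Rate of Gaussian ISI Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** The joint linear-programming (LP) decoder of Kim and Pfister optimizes over flows on a trellis whose input marginals satisfy relaxed parity checks. We ask how large this program must be to operate within $\epsilon$ of the symmetric information rate of a binary-input linear intersymbol-interference (ISI) channel with Gaussian noise. Suppose that a random coset of a linear code is used, that the parity checks act on the channel input bits, and that the trellis may enforce an inner code. Then the required number of states is $\exp(\epsilon^{-\Theta(1)})$.

In the first part, we show that a low-density parity-check (LDPC) code and a trellis with $\exp(O(\epsilon^{-1}\ln^2(2/\epsilon)))$ states suffice. In the second part, we show that $\exp(\Omega(\epsilon^{-1/60}))$ states are necessary for every linear code, even if all redundant parity checks are included.

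The converse also gives polynomial bounds in greater generality. For any randomly scrambled code, linear or not, an LP decoder with arbitrary auxiliary variables and constraints independent of the channel output needs $\epsilon^{-1/2+o(1)}$ inequalities per bit. Joint LP decoding through an arbitrary rate-one precoder needs $\epsilon^{-1/2+o(1)}$ states, for every parity-check matrix.

## I. Introduction

### A. Motivation and Problem Statement

LP decoding [3] offers a guarantee that message passing lacks: a codeword that solves the program is the maximum-likelihood (ML) codeword. Flanagan [2] and Kim and Pfister [1] carried this guarantee over to ISI channels. In the experiments of [1], the joint LP decoder also outperforms turbo equalization at moderate block lengths. It is therefore natural to ask whether this decoder can approach the symmetric information rate (SIR), which is the limit for random coset codes [5], and at what cost.

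The closest positive result is due to Feldman and Stein [4], who achieve the capacity of memoryless symmetric channels by LP decoding of expander codes. Their constituents are themselves block codes near capacity, and the program is exponentially large in their length. For finite-state channels, Reed–Muller codes are now known to achieve the SIR [6], but that result is not about LP decoding.

Earlier negative results concern particular codes or relaxations. Vontobel and Koetter [7] bound the LP thresholds of LDPC ensembles. Bazzi and Audah [8] show that redundant checks do not improve the threshold of certain Tanner graphs. Ghazi and Lee [9] prove limits on LP and semidefinite hierarchies for random LDPC codes. The density bound of Sason and Urbanke [10] holds for every decoder, but it is logarithmic in the inverse gap and does not allow hidden variables. Lower bounds with arbitrary auxiliary variables are known for combinatorial optimization in the worst case [11], [12]. In decoding, however, the designer chooses the code, and the program only has to succeed on typical noise.

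We prove that joint LP decoding reaches the SIR (Theorem 6), and that its trellis must then grow exponentially in a power of the inverse gap (Corollary 10). Both statements concern random cosets of linear codes with parity checks on the channel input bits. The converse follows from one bound (Theorem 9) that also gives polynomial lower bounds for arbitrary precoders and arbitrary linear programs.

Our construction follows the inner/outer plan of [4], with a random convolutional inner code [13] and an expander outer code [14]. The converse starts from the fact that the output of a good code is close in relative entropy to the optimal output law [15]. Its last step, in which a Gaussian vector is projected onto an intersection of slabs, is borrowed from discrepancy theory [16].

### B. Notation

Information is measured in nats, and bits are identified with signs. The positive constants $c$ and $C$ may change from line to line. They depend only on the channel and, in Section III, on two fixed parameters $\eta$ and $K$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_*$ for the nuclear norm, $\Pi_F$ for orthogonal projection onto $F$, and $\mu(f)=\mathbb E_\mu f$. For a vector $\omega$ and an index set $A$, we put $\omega(A)=\sum_{i\in A}\omega_i$.

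### C. Background: ISI Channels and the Joint LP Decoder

**Definition 1.** A *Gaussian ISI channel* has taps $h_0\ne0,h_1,\dots,h_\nu$ and noise variance $1/t>0$. An input $x\in\{\pm1\}^N$ produces the signal $p(x)=Gx$, where $p_i=\sum_l h_lx_{i-l}$ and $x_i=0$ for $i\le0$. The output $Y$ is $p(X)$ plus white Gaussian noise. Up to an additive term independent of $x$, the log-likelihood is
$$L_y(x)=t\langle y,p(x)\rangle-\tfrac t2|p(x)|^2 .$$

We put $P=(\sum_l|h_l|)^2$, so that $p_i^2\le P$. The dicode and PR2 channels of [1] are examples, and so is the memoryless channel ($\nu=0$).

For uniform $X$, the chain rule shows that $I(X;Y)$ is superadditive in $N$ with excess at most $\nu\ln2$. Hence the SIR $I_0\in(0,\ln 2)$ satisfies
$$NI_0-\nu\ln2\le I(X;Y)\le NI_0 .\tag{1}$$

**Definition 2.** A *scrambled code* of rate $R$ consists of a random variable $V$, known at both ends, and codes $\mathcal C_v\subseteq\{\pm1\}^N$ of size $e^{RN}$. The input $X$ is uniform on $\mathcal C_V$ given $V$, and it must be uniform on $\{\pm1\}^N$ unconditionally.

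Any code with a uniformly random scrambling sequence qualifies, and in particular so does a random coset of a linear code. When $\nu=0$, the receiver can undo the scrambling, so our results then apply to unscrambled codes as well.

**Definition 3.** A *trellis* for a code is a directed graph with layers $0,\dots,N$ and a single initial state. Each edge $e$ has an input label $x(e)$ and a signal label $p(e)$. Along every full path, the signal labels equal $G$ times the input labels, and every codeword has a designated path. The trellis has $S$ *states* if no layer has more than $S$ vertices.

Given parity checks that the code satisfies, the *joint LP decoder* maximizes
$$\sum_{i=1}^N\ \sum_{e\text{ in section }i}g_e\,t\big(y_ip(e)-p(e)^2/2\big)$$
over nonnegative unit flows $g$ whose input marginals $f\in[0,1]^N$ lie in the local codeword polytope of every check.

This is the decoder of [1], except that the trellis may omit input sequences and so enforce an inner code. Besides $0\le f_i\le1$, the local codeword polytope of a check has one inequality
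$$\textstyle\sum_i q_i\ge1,\qquad q_i\in\{f_i,1-f_i\},\tag{2}$$
for each pattern that violates the check. The *literal* $q_i$ measures disagreement with that pattern in position $i$.

In addition to Gaussian concentration and McDiarmid's inequality, we use three standard facts.

- *I-MMSE* [17]. For a bounded random vector $U$ and an independent standard Gaussian vector $n$, the derivative of $I(U;\sqrt s\,U+n)$ in $s$ is half the minimum mean-square error (MMSE) of $U$. The same holds with side information.
- *Transportation inequality* [18]. Let $Q$ have density $e^{-\varphi}$ with $\nabla^2\varphi\succeq\frac12\mathrm{Id}$. Then any law $Q'$ can be coupled with $Q$ at mean-square distance at most $4\,\mathrm{KL}(Q'\|Q)$.
- *Šidák's inequality* [19]. A centered Gaussian vector lies in an intersection of symmetric slabs with probability at least the product of the individual probabilities.

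### D. Outline of the Paper

Section II gives the construction. Section III states and proves the converse. Section IV lists what remains open, and the Appendix contains the proofs of the auxiliary lemmas.

## II. Joint LP Decoding Achieves the Symmetric Information Rate

### A. The Outer and Inner Codes

Fix $0<\epsilon<I_0$, and put $\epsilon'=\epsilon/5$, $d=\lceil8/\epsilon'\rceil$ and $\kappa=\ln(3/2)/\ln(8d)$. The outer code prevents a pseudo-codeword from concentrating on few positions. A qualitative version of this property appears in [8].

**Lemma 4.** *For large $N$, there is a matrix $H$ with at most $\epsilon'N+1$ rows, column weights at most $8$ and row weights at most $d$ that has the following property. Let $\omega\ge0$ be such that, in every check, each entry is at most the sum of the others. Then, for every set $A$,*
$$\omega(A)\le C(|A|/N)^\kappa\|\omega\|_1 .$$

*Proof:* See Appendix A. ∎

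For the inner code, let $\beta=(\ln2-I_0)/2$ and $\rho=(2\beta+3\epsilon')/\ln2<1$, and fix an integer $m>\nu$. The matrix $H_{\rm in}$ has one row for each integer $a\in[2-m,N]$ with $\lfloor\rho a\rfloor>\lfloor\rho(a-1)\rfloor$. That row has independent fair bits on $[a,a+m-1]\cap[1,N]$ and zeros elsewhere.

Let $X$ be uniform, and let $V$ be its pair of syndromes under $H$ and $H_{\rm in}$. For large $N$, the rate is at least $I_0-\epsilon$. The decoder uses the checks of $H$, together with the product of the channel trellis and the syndrome trellis [20] of $H_{\rm in}$. This trellis has at most $2^{m+\nu}$ states and at most one path for each input sequence.

### B. Decoding Analysis

For $e\in\{0,1\}^N$, let $X^e$ be $X$ with the positions in $e$ flipped, and let $\Delta(e)=L_Y(X)-L_Y(X^e)$.

**Lemma 5.** *With probability tending to one as $N\to\infty$, over $H_{\rm in}$, $X$ and the noise, there are numbers $\zeta_i\ge0$ such that*
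$$\Delta(e)\ge\sum_ie_i(\epsilon'-\zeta_i)\quad\text{for all }e\in\ker H_{\rm in},$$
*and $|\{i:\zeta_i>u\}|\le C\epsilon^{-2}\exp(-c\epsilon m-u/2)\,N$ for all $u\ge0$.*

*Proof:* See Appendix B. ∎

**Theorem 6.** *For every Gaussian ISI channel and $0<\epsilon<I_0$, there are linear codes of rate at least $I_0-\epsilon$ whose random cosets are decoded by the joint LP decoder with word-error probability tending to zero. The decoder uses checks of weight $O(1/\epsilon)$ and a trellis with $\exp(O(\epsilon^{-1}\ln^2(2/\epsilon)))$ states.*

*Proof:* A feasible flow is a mixture of paths $X^e$ with $e\in\ker H_{\rm in}$. Let $\omega$ be the mean of $e$ in this mixture. By (2), $\omega$ satisfies the hypothesis of Lemma 4.

On the event of Lemma 5, the objective value of the transmitted path exceeds that of the flow by at least $\epsilon'\|\omega\|_1-\sum_i\zeta_i\omega_i$. The two lemmas give
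$$\sum_i\zeta_i\omega_i=\int_0^\infty\omega(\{\zeta>u\})\,du\le\frac C\kappa\big(\epsilon^{-2}e^{-c\epsilon m}\big)^\kappa\|\omega\|_1 .$$
Since $1/\kappa=O(\ln(2/\epsilon))$, some $m=O(\epsilon^{-1}\ln^2(2/\epsilon))$ makes the right side at most $\epsilon'\|\omega\|_1/2$. The transmitted path is then the unique optimum. Averaging over $H_{\rm in}$ gives a deterministic choice of the code. ∎

## III. Lower Bounds on the Size of an LP Decoder

### A. The Bound and Its Consequences

**Definition 7.** An *LP decoder* for a scrambled code specifies, for each $v$, a polyhedron and a feasible point $g(x)$ for each $x\in\mathcal C_v$. For each $y$, it specifies an affine objective $\Phi_y$ with $\Phi_y(g(x))=L_y(x)$. Its error probability $P_e$ is the probability that $g(X)$ does not maximize $\Phi_Y$.

We identify an inequality $a(g)\ge0$ with the nonnegative function $x\mapsto a(g(x))$ on $\mathcal C_v$. Its *width* is the maximum of this function divided by its mean, or zero if the function vanishes.

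**Definition 8.** Fix $0<\eta\le1/2$. An LP decoder is *$(M,m)$-limited* if its main variables are constrained by arbitrary linear equalities and by the following.

- (a) At most $MN$ arbitrary inequalities.
- (b) At most $\exp(m^\eta)N$ further inequalities of width at most $M$.
- (c) Any number of local codeword polytopes on a fixed set of at most $MN$ variables. On $\mathcal C_v$, each of these variables is $\{0,1\}$-valued and is either constant or unbiased.

The decoder may also have one additional part.

- (d) A unit flow on a trellis with at most $e^m$ states. The flow is tied to the rest only by equating its $N$ input marginals to $N$ main variables. In this case, $g(x)$ uses the designated path of $x$, and the objective is that of Definition 3.

**Theorem 9.** *Fix a Gaussian ISI channel, $0<\eta\le1/2$ and $K\ge1$. There is $c>0$ such that, whenever $m\ge1$ and $1\le M\le m^K$, every $(M,m)$-limited LP decoder for a scrambled code of length $N$ and rate $R$ satisfies*
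$$\max\{I_0-R,\ P_e,\ 1/N\}\ \ge\ c\,m^{-60}M^{-2-\eta}.$$

We say that a sequence of decoders *attains gap $\epsilon$* if $N\to\infty$, $R\ge I_0-\epsilon$ and $P_e\to0$. The corollaries are stated for small $\epsilon$.

**Corollary 10.** *If joint LP decoders (Definition 3) for random cosets of linear codes attain gap $\epsilon$ with $S$ states, then $S\ge\exp(c\,\epsilon^{-1/60})$. This holds for any set of parity checks, including the entire dual code.*

*Proof:* On a coset of a linear code, each bit is constant or unbiased. Apply Theorem 9 with parts (c) and (d), $M=1$ and $m=\max\{1,\ln S\}$. ∎

In particular, adding parity-check cuts adaptively does not avoid the bound. A codeword that is optimal with some of the checks is optimal with all of them.

**Corollary 11.** *Suppose that gap $\epsilon$ is attained.*

1. *Any LP decoder for any scrambled code has at least $\epsilon^{-1/2+o(1)}N$ inequalities.*
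2. *Let a random coset of a linear code drive the channel through an invertible rate-one precoder with $S$ states. Suppose that joint LP decoding is applied to the combined trellis, with any set of checks on the precoder input. Then $S\ge\epsilon^{-1/2+o(1)}$.*
3. *Suppose that, apart from a flow on the channel trellis, all variables are bits that depend $\mathbb F_2$-affinely on the message. Suppose that they are constrained by the convex hulls of at most $2^nN$ projections of the code, each onto at most $n$ variables. Then $n\ge\epsilon^{-\Omega(1)}$.*

*Proof:* For item 1, take $m=M^{\eta/60}$. This gives $\epsilon\ge cM^{-2-2\eta}$, and $\eta$ is arbitrary. For item 2, count the at most $2^{\nu+1}SN$ edge inequalities under (a) and the checks under (c), and choose $m$ in the same way.

For item 3, each hull has at most $2^{n^2}$ facets. A facet inequality is a nonnegative function $a_0+\sum_ia_i\chi_i$ of at most $n$ distinct nontrivial characters. Since $|a_i|=|\mathbb E[a\chi_i]|\le a_0$, its width is at most $n+1$. Now use (b) and (d) with $\eta=1/2$, $M=n+1$ and $m=4n^4+\nu$. ∎

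### B. The Posterior at a Slightly Lower SNR

We prove Theorem 9 by contradiction. Put
$$\delta=m^{-5},\qquad \epsilon_0=\delta^{12}M^{-2-\eta},$$
and assume that $I_0-R$, $P_e$ and $1/N$ are all at most $\epsilon_0$. It suffices to reach a contradiction for large $m$, because the class in Definition 8 grows with $m$. From now on, $o(\cdot)$ refers to $m\to\infty$, uniformly in $M$, $N$, the code and the decoder.

The idea is to withhold a small part of the observation. The posterior mean of $g(X)$ given the rest is feasible, and its objective value is within $O(\delta N)$ of that of $g(X)$. We then apply a linearized Bayes update for the withheld part, amplified by a large constant. The result is an average under a signed measure on the code. Most of the work is to show that it can be kept feasible.

Let $s=t-\delta$, and write $tY=\theta+Z$ with
$$\theta=s\,p(X)+B',\qquad Z=\delta\,p(X)+B .$$
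Here $B'$ and $B$ are independent white Gaussian vectors with variances $s$ and $\delta$. We use three laws of $X$:

- $\mu_0$ is its law given $V$.
- $\mu$ is its law given $(\theta,V)$.
- $\mu^\circ$ is its law given $\theta$ alone, which is the posterior of an uncoded input.

Let $\Gamma$ and $\Gamma^\circ$ be the covariances of $p$ under $\mu$ and $\mu^\circ$, and let $\bar p=\mu^\circ(p)$.

Partition the time axis into consecutive windows $J$ of length $\ell=\lceil m^{9/4}\rceil$, the last possibly shorter. Let $S_J$ be the pair of trellis states at the two ends of $J$ on the path of $X$. If part (d) is absent, everything concerning windows is omitted.

**Lemma 12.** *There is a constant $C_0\ge1$ such that, for all $\theta\in\mathbb R^N$ and $0\le s\le t$, the law on $\{\pm1\}^N$ proportional to $\exp(\langle\theta,p\rangle-s|p|^2/2)$ satisfies $\mathrm{Cov}(p)\preceq C_0\mathrm{Id}$.*

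*Proof:* See Appendix C. ∎

**Lemma 13.** *With probability at least $c$, the pair $(\theta,V)$ satisfies all of the following.*

1. $\mathrm{KL}(P_{Z|\theta,V}\|P_{Z|\theta})\le C\epsilon_0N$.
2. $I_\mu(X;Z)\ge c\,\delta N$.
3. $\det\Gamma^\circ\ge e^{-CN}$.
4. $\sum_J\operatorname{tr}\mathrm{Cov}_\mu\big(\mathbb E_\mu[p_J\mid S_J]\big)=o(N)$.

*Proof:* See Appendix D. ∎

Call such a pair *good*. Item 4 says that the end states reveal little about the signal inside a window, even though there may be $e^m$ states. The next lemma shows that $\mu$ resembles the uncoded posterior in most directions. Put
$$(r_1,T_1)=(\delta^{-1/10},\ 6/\delta),\qquad(r_2,T_2)=(m^{-\eta}\delta^{-1/2},\ M\delta^{-2}).$$

**Lemma 14.** *For a good pair, $\|\Gamma-\Gamma^\circ\|_*=o(N)$. Moreover, there is a subspace $E$ of codimension $o(N)$ such that every unit vector $w\in E$ satisfies*
$$\mathbb E_\mu\big(|\langle p-\bar p,w\rangle|-r_k\big)_+\le1/T_k,\qquad k=1,2.$$

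*Proof:* See Appendix E. ∎

### C. Feasible Points Near the Posterior Mean

**Lemma 15.** *For a good pair, there are a positive semidefinite matrix $\Sigma$, a subspace $F$, a closed symmetric convex set $\mathcal K\subseteq F$ and an affine map $w\mapsto g_w$ on $F$ with the following properties.*

1. *$\dim F\ge cN$, and $c|w|\le|\Sigma w|\le C|w|$ on $F$.*
2. *$g_0$ is the mean of $g(x)$ under $(1-\delta)\mu+\delta\mu_0$, and $g_w$ is feasible for $w\in\mathcal K$.*
3. *$\Phi_y(g_w)-\Phi_y(g_0)=(1-\delta)\langle ty,\Sigma w\rangle+\Psi(w)$, where $\Psi$ is linear and does not depend on $y$.*
4. *For each fixed $\Lambda$, a centered Gaussian vector in $F$ with covariance at most $\Lambda\delta\,\mathrm{Id}$ lies in $\mathcal K$ with probability $e^{-o(N)}$.*

*Proof:* **Step 1: removing rare large values.** For a nonnegative function $a$ on the code, put $\bar a=\mu(a)+\delta\mu_0(a)$. An inequality with $\bar a=0$ vanishes on the code and can be treated as an equality.

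For every other inequality of type (a), let $W_a=\lfloor a/(T_2\bar a)\rfloor$, and let $W$ be the list of these integers. Each has mean at most $1/T_2$ under $\mu$. The geometric law maximizes entropy for a given mean, so
$$H_\mu(W)\le MN(2+\ln T_2)/T_2=o(\delta N).$$

Define $\xi=p-\mathbb E_\mu[p\mid W]$ and $\Sigma=\mathbb E_\mu[\xi\xi^{\mathsf T}]=\mathbb E_\mu[p\,\xi^{\mathsf T}]\preceq\Gamma$. The Gaussian capacity bound gives
$$\tfrac\delta2\operatorname{tr}\Sigma\ge I_\mu(X;Z\mid W)\ge I_\mu(X;Z)-H_\mu(W),$$
so $\operatorname{tr}\Sigma\ge c_1N$ for a constant $c_1>0$. By Lemmas 12 and 14, the eigenvalues of $\Gamma$ above $2C_0$ have sum $o(N)$, and hence so do those of $\Sigma$. The eigenvectors of $\Sigma$ with eigenvalues in $[c_1/2,2C_0]$ therefore span a space $F_0$ of dimension at least $c_2N$.

Let $f$ be any function with $0\le f\le T_k$ and $\mu(f)\le1$. Then $\tilde f=f-\mathbb E_\mu[f\mid W]$ satisfies $|\tilde f|\le T_k$, $\mu(|\tilde f|)\le2$ and $\mathbb E_\mu[f\xi]=\mathbb E_\mu[\tilde f(p-\bar p)]$. Lemma 14 now yields
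$$\big|\Pi_E\,\mathbb E_\mu[f\xi]\big|\le2r_k+1\le3r_k .\tag{3}$$

**Step 2: the subspace.** Let $u_i$ be the nonconstant bits in (c), and put $v_i^0=\Pi_E\mathbb E_\mu[u_i\xi]$. Each literal $q\in\{u_i,1-u_i\}$ has $\bar q\ge\delta/2$. Applying (3) to $q/\bar q$ gives
$$|v_i^0|\le3r_1\bar q .\tag{4}$$
One of the two literals has $\bar q\le1$, so $\sum_iv_i^0(v_i^0)^{\mathsf T}$ has trace at most $9r_1^2MN$. Its eigenvectors with eigenvalues at most $M/\delta$ span a space $E'$ of codimension $o(N)$.

Next, let $\tilde p_J=p_J-\mathbb E_\mu[p_J\mid S_J]$, and let $D$ be the block-diagonal matrix with blocks $\mathbb E_\mu[\tilde p_J\tilde p_J^{\mathsf T}]$. By Lemmas 13 and 14, $D$ is within $o(N)$ in nuclear norm of the block-diagonal part of $\Gamma^\circ$. That part has eigenvalues at most $C_0$. By Fischer's inequality, its determinant is at least $\det\Gamma^\circ\ge e^{-CN}$. Thus, for a small constant $\tau>0$, at most $c_2N/4$ eigenvalues of $D$ are below $\tau$.

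Let $E''$ consist of those $w$ for which $\Sigma w$ is orthogonal to the corresponding eigenvectors, and set
$$F=F_0\cap E\cap E'\cap E''.$$
Property 1 follows. For $w\in F$, let $z=D^+\Sigma w$, where $D^+$ is the pseudo-inverse. Then $Dz=\Sigma w$ and $|z|\le C|w|$.

**Step 3: the point $g_w$.** The main variables of $g_w$ are their averages under the signed measure
$$\mu_w=(1-\delta)(1+\langle\xi,w\rangle)\,\mu+\delta\mu_0 .$$
This measure has total mass one, so all equalities among the main variables hold. An inequality $a$ holds whenever
$$\big|\mathbb E_\mu[a\langle\xi,w\rangle]\big|\le\bar a .\tag{5}$$

The flow is defined window by window. If $1_e$ indicates that the path uses an edge $e$ in window $J$, then $e$ receives flow
$$(1-\delta)\,\mathbb E_\mu\big[1_e\,(1+\langle\tilde p_J,z_J\rangle)\big]+\delta\mu_0(1_e).$$
Flow is conserved inside each window. It is also conserved between windows, because $\mathbb E_\mu[\tilde p_J\mid S_J]=0$. It is nonnegative if
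$$|z_i|\le1/(2\sqrt P\,\ell)\quad\text{for all }i.\tag{6}$$

Relative to $w=0$, the mean signal of this flow moves by $(1-\delta)Dz=(1-\delta)\Sigma w$. The mean signal under $\mu_w$ moves by the same vector. A unit flow is a mixture of paths and $G$ is invertible, so the two sets of input marginals agree. Property 3 holds, with or without part (d), because $y$ enters the objective value only through its inner product with the mean signal.

**Step 4: the slabs.** Let $\mathcal K$ be the intersection, inside $F$, of three families of slabs. We bound the expected number of slabs violated by a Gaussian vector as in property 4. In this step, constants may depend on $\Lambda$.

The first family is (5) for the inequalities of types (a) and (b). For type (a), apply (3) to $f=a/\bar a-T_2W_a$ and use $\mathbb E_\mu[W_a\xi]=0$. For type (b), apply it to $f=a/\bar a\le M/\delta\le T_2$. Each slab is violated with probability at most $2\exp(-c/(\delta r_2^2))=2\exp(-cm^{2\eta})$. There are at most $(M+\exp(m^\eta))N$ of them, so the expected number of violations is $o(N)$.

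The second family is (6). Each of its $N$ slabs is violated with probability at most $2\exp(-c/(\delta\ell^2))=o(1)$.

The third family handles the parity checks, which may be too numerous for a union bound. Put $v_i=\Pi_Fv_i^0$, and join $i$ to $i'$ when $|\langle v_i,v_{i'}\rangle|>\delta^4$. Since $F\subseteq E'$, we have $\sum_{i'}\langle v_i,v_{i'}\rangle^2\le9r_1^2M/\delta$, so this graph has degree at most $m^C$. For every connected set $A$ of vertices and every signed sum $v=\sum_{i\in A}\pm v_i$, impose
$$|\langle v,w\rangle|\le\sqrt{|A|\delta}\,(\ln m)\,|v| .\tag{7}$$
There are at most $Nm^{Cl}$ such slabs with $|A|=l$, and each is violated with probability at most $2\exp(-cl\ln^2m)$. The sum over $l$ is $o(N)$.

All individual violation probabilities are below $1/2$, and their sum is $o(N)$. Šidák's inequality gives property 4.

**Step 5: all parity checks hold on $\mathcal K$.** Let $w\in\mathcal K$, and put $\gamma=3r_1\sqrt\delta\ln m=3\delta^{2/5}\ln m$. By (4) and the singleton case of (7), every nonconstant literal satisfies
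$$|\mathbb E_\mu[q\langle\xi,w\rangle]|\le\gamma\bar q .$$
Hence all literals are nonnegative at $g_w$.

Consider an inequality $a=\sum_iq_i-1$ from (2). If some literal equals one on the whole code, the inequality follows from the nonnegativity of the others. Literals that vanish on the code can be dropped. So suppose that there are $n$ literals, all unbiased. Then $\mu_0(a)=n/2-1$, and either $a$ vanishes on the code or $n\ge3$.

In the latter case, $\bar a\ge\delta n/6$ and $\sum_i\bar q_i=\bar a+1+\delta$. The left side of (5) is at most $\gamma(\bar a+2)$, which proves (5) when $\bar a\ge4\gamma$.

Suppose instead that $\bar a<4\gamma$. Then $n\le24\gamma/\delta\le1/\delta$. The vector $v=\Pi_F\mathbb E_\mu[a\xi]$ is a signed sum of $n$ of the $v_i$. Since $a/\bar a\le T_1$, (3) gives $|v|\le3r_1\bar a$. Split the $n$ vertices into the connected components that they induce. The corresponding partial sums have total squared norm at most $|v|^2+n^2\delta^4\le|v|^2+\delta^2$. By (7), Cauchy–Schwarz and $\delta\le2\bar a$,
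$$|\langle v,w\rangle|\le\sqrt{n\delta}\,(\ln m)\sqrt{|v|^2+\delta^2}\le2\gamma\sqrt n\,\bar a\le C\delta^{1/10}(\ln m)^{3/2}\,\bar a\le\bar a .$$
This is (5), and property 2 follows. ∎

### D. Proof of Theorem 9

We first show that, with probability $1-o(1)$,
$$L_Y(X)-\Phi_Y(g_0)\le C_1\delta N\tag{8}$$
for a constant $C_1$. Write $L_Y=L'+L''$, where $L'=\langle\theta,p\rangle-s|p|^2/2$ and $L''=\langle Z,p\rangle-\delta|p|^2/2$.

The quantity $L'(X)$ differs from $-|B'|^2/(2s)$ by a function of $\theta$. Hence $L'(X)-\mu(L')$ has second moment at most $N/2$. Next,
$$L''(X)-\mu(L'')=\langle B,p(X)-\mu(p)\rangle+\tfrac\delta2\,\mathbb E_{x\sim\mu}|p(X)-p(x)|^2 .$$
The first term has second moment $O(N)$, and the second is at most $2P\delta N$. In the same way, $L_Y(X)-\mu_0(L_Y)$ is at most $2PtN$ plus a term with second moment $O(N)$. Since $\delta^2N\ge\delta^{-10}$, Chebyshev's inequality gives (8).

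Now condition on $X$ and on a good pair $(\theta,V)$. The noise $B$ is independent of these. The Gaussian vector $b=\Pi_F\Sigma B$ has covariance between $c\delta$ and $C\delta$ on $F$. Therefore $|b|^2\ge c_3\delta N$ with probability $1-o(1)$.

Fix a constant $\lambda>4C_1/c_3$, and let $w$ be the point of $\mathcal K$ nearest to $\lambda b$. By property 4 and Gaussian concentration, $|w-\lambda b|=o(\sqrt{\delta N})$ with probability $1-o(1)$. Thus, with probability $1-o(1)$,
$$(1-\delta)\langle B,\Sigma w\rangle=(1-\delta)\langle b,w\rangle\ge\lambda|b|^2/4>C_1\delta N .\tag{9}$$

By property 3, $\Phi_Y(g_w)-\Phi_Y(g_0)$ is the left side of (9) plus
$$(1-\delta)\langle\theta+\delta p(X),\Sigma w\rangle+\Psi(w).$$
Replacing $B$ by $-B$ replaces $w$ by $-w$. This preserves (9) and changes the sign of the extra term. So, with conditional probability at least $1/2-o(1)$, the feasible point $g_w$ improves on $g_0$ by more than $C_1\delta N$.

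Together with (8) and Lemma 13, this gives $P_e\ge c/2-o(1)$, which contradicts $P_e\le\epsilon_0$. ∎

## IV. Conclusions

On Gaussian ISI channels, joint LP decoding reaches the symmetric information rate with its ML certificate intact. For random cosets of linear codes with checks on the channel inputs, this takes $\exp(\epsilon^{-\Theta(1)})$ trellis states. For scrambled codes in general, no LP decoder with a bounded number of inequalities per bit reaches that rate.

Three questions remain open. First, the exponent of $1/\epsilon$ in $\ln S$ lies between $1/60$ and $1$, and we have not tried to optimize the lower value. Second, for arbitrary precoders and arbitrary linear programs, our lower bound is only polynomial. We expect an exponential bound there too, but do not prove it. Third, for $\nu>0$, we have not treated shaped inputs, which can exceed the SIR.

## Appendix: Proof Details

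### A. Proof of Lemma 4

Give each column 8 sockets, and assign the sockets at random to distinct slots in $\lceil8N/d\rceil$ rows of $d$ slots each. An entry of $H$ is one if some socket joins its row and column.

If $k\le N/2$ columns have fewer than $6k$ neighbors, then at least $2k$ of their sockets land in rows that these columns have already used. The expected number of such sets is at most
$$(eN/k)^k\,2^{8k}\,(2kd/N)^{2k}=(1024\,e\,d^2k/N)^k .$$
The sum over $k\le\alpha N$, with $\alpha=10^{-4}d^{-2}$, is less than one. Fix a matrix with no such set.

Let $|A|\le\alpha N$, and let $A^+$ be the set of columns in the checks that meet $A$, so that $|A^+|\le8d|A|$. Apply expansion to the level sets of $\omega$ on $A$, and then use the hypothesis on $\omega$. With $j$ ranging over the checks that meet $A$,
$$12\,\omega(A)\le\sum_j2\max_{i\in A\cap j}\omega_i\le\sum_j\sum_{i\in j}\omega_i\le8\,\omega(A^+).$$
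This can be iterated until the size bound $(8d)^k|A|$ exceeds $\alpha N$. The result is $\omega(A)\le(|A|/\alpha N)^\kappa\|\omega\|_1$, which is trivial for larger $A$. Finally, $\alpha^{-\kappa}\le C$. ∎

### B. Proof of Lemma 5

Call a nonzero pattern a *cluster* if its consecutive ones are at distance at most $m$. Its *span* is the interval from its first one to its last. The maximal clusters of a pattern share no row interval and no output position. Hence $\Delta$ is additive over them, and each lies in $\ker H_{\rm in}$ if the pattern does.

Every row interval that meets the span of a cluster contains a one of that cluster. A cluster with span of length $n$ therefore lies in the kernel with probability at most $4\cdot2^{-\rho(n+m)}$.

Call an interval $J$ of length $n$ *bad* if it is the span of a cluster $e\in\ker H_{\rm in}$ with $\Delta(e)<\epsilon'n$. Put
$$Q_J=\ln\sum_{e\subseteq J}\exp(-\Delta(e))=-\ln\Pr(X_J\mid Y,X_{J^c}).$$
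At most $\exp(Q_J+\epsilon'n)$ patterns in $J$ have $\Delta(e)<\epsilon'n$. By (1), $\mathbb EQ_J\le2\beta n+\nu\ln2$.

Let $\sigma_i=2t\,|(G^{\mathsf T}(Y-GX))_i|$. As a function of the noise, $Q_J$ is $C\sqrt n$-Lipschitz. Index its sum by $X^e$ and hold the noise fixed. Flipping $X_i$ then changes each exponent by at most $\sigma_i+C$, so the average of $Q_J$ over the noise has bounded differences in $X$. Gaussian concentration and McDiarmid's inequality give
$$\Pr(Q_J>\mathbb EQ_J+u)\le2\exp(-cu^2/n).$$
Take $u=\epsilon'n+\beta m$. Since $H_{\rm in}$ is independent of $X$ and the noise,
$$\Pr(J\text{ is bad})\le2e^{-cu^2/n}+Ce^{-\epsilon'n-\beta m}\le C\exp(-c\epsilon^2n-c\epsilon m).$$

Thus $\sum_{J\text{ bad}}|J|$ has mean at most $C\epsilon^{-4}e^{-c\epsilon m}N$. For fixed $\epsilon$ and $m$, its variance is $O(N)$. This is because intervals more than $m+\nu$ apart give independent events, and the probabilities decay exponentially in the length. With probability tending to one, the union $\mathcal B$ of the bad intervals therefore has size at most $C\epsilon^{-4}e^{-c\epsilon m}N$. Likewise, $\sum_i\exp(\sigma_i)\le CN$ with probability tending to one.

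Set $\zeta_i=\epsilon'+\sigma_i$ on $\mathcal B$ and $\zeta_i=0$ elsewhere. Every cluster has $\Delta(e)\ge-\sum_ie_i\sigma_i$, and a kernel cluster whose span is not bad has $\Delta(e)\ge\epsilon'\sum_ie_i$. This proves the first claim. For the second, $|\{\zeta>u\}|$ is at most both $|\mathcal B|$ and $CNe^{-u}$, and hence at most their geometric mean. ∎

### C. Proof of Lemma 12

For $\nu=0$, the bits are independent. Otherwise, group them into consecutive blocks of $\nu$ bits. The blocks form a Markov chain, and the interaction between neighboring blocks is bounded by a constant $C$ that does not depend on $\theta$.

Each transition probability from $a$ to $a'$ is proportional to $\exp(\text{interaction}(a,a'))\,\phi(a')$ for some positive function $\phi$. It is therefore at least $e^{-2C}\phi(a')/\sum\phi$. By Doeblin's coupling, $|\mathrm{Cov}(x_i,x_j)|\le Ce^{-c|i-j|}$. Bounding row sums and using $\|G\|^2\le P$ completes the proof. ∎

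### D. Proof of Lemma 13

If $g(X)$ is optimal, then $X$ is an ML codeword, and ties have probability zero. Fano's inequality and (1) give
$$I(V;Z\mid\theta)\le I(V;Y)=I(X;Y)-I(X;Y\mid V)\le NI_0-(1-P_e)RN+\ln2\le3\epsilon_0N .$$
This bounds the mean of the divergence in item 1.

Let $X_{\sim i}$ denote all inputs except $X_i$. For every $s\le t$, we have $\mathrm{Var}(X_i\mid\theta,X_{\sim i})=\cosh^{-2}\phi_i$, where the local field $\phi_i$ satisfies $\mathbb E|\phi_i|\le C$. Put $\chi_i=\mathbb E[\cosh^{-2}\phi_i\mid\theta]\le1$. Jensen's inequality gives $\mathbb E[-\ln\chi_i]\le C$ and $\mathbb E\chi_i\ge c$.

A covariance determinant is the product of the successive linear prediction errors. Hence $\det\Gamma^\circ\ge h_0^{2N}\prod_i\chi_i$, and item 3 reduces to a bound on the nonnegative sum $\sum_i-\ln\chi_i$, whose mean is at most $CN$.

The MMSE of $p_i$ is at least $h_0^2\,\mathbb E\chi_i$, so I-MMSE gives $I(X;Z\mid\theta)\ge c\delta N$. Consequently,
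$$\mathbb E\,I_\mu(X;Z)=I(X;Z\mid\theta)-I(V;Z\mid\theta)\ge c\,\delta N .$$
Since $I_\mu(X;Z)\le P\delta N/2$ always, item 2 holds with probability bounded below.

For item 4, fix a window $J$, and lower the SNR inside $J$ alone from $s$ to $s-u$, where $0\le u\le s/2$. Let $\Omega(u)$ be the MMSE of $p_J$ given $V$ and the observations, minus the MMSE when $S_J$ is also given. The mean of the term for $J$ in item 4 is $\Omega(0)$.

Normalize the observations to have mean $p(X)$. By Pinsker's inequality, this change of SNR moves the joint law by at most $Cu\sqrt\ell$ in total variation. Estimators may be restricted to $[-\sqrt P,\sqrt P]^J$, where the squared error is at most $4P\ell$. Therefore
$$\Omega(u)\ge\Omega(0)-C_2u\,\ell^{3/2}.$$
Put $u_0=\Omega(0)/(2C_2\ell^{3/2})$, which is at most $s/2$ if $C_2$ is large enough. Applying I-MMSE with and without $S_J$ gives
$$2m\ge H(S_J\mid V)\ge I(S_J;\theta_J\mid V,\theta_{J^c})\ge\frac12\int_0^{u_0}\Omega(u)\,du\ge\frac{\Omega(0)^2}{8C_2\ell^{3/2}} .$$
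So $\Omega(0)\le C\sqrt m\,\ell^{3/4}$. There are at most $2N/\ell$ windows, and the sum in item 4 has mean at most $Cm^{-1/16}N$.

By Markov's inequality with large enough constants, items 1, 3 and 4 together fail with at most half the probability with which item 2 holds. ∎

### E. Proof of Lemma 14

Let $\Xi$ and $\Xi^\circ$ be the vector $(Z-\delta\bar p)/\sqrt\delta$ when $X$ has law $\mu$ and $\mu^\circ$, respectively. Each is $\sqrt\delta\,(p-\bar p)$ plus standard Gaussian noise.

The Hessian of the negative log-density of $\Xi^\circ$ is $\mathrm{Id}-\delta\,\mathrm{Cov}(p\mid\theta,Z)$. By Lemma 12, it is at least $\frac12\mathrm{Id}$. The transportation inequality then gives a coupling with
$$\mathbb E|\Xi-\Xi^\circ|^2\le C\epsilon_0N .\tag{10}$$
The two covariances are $\mathrm{Id}+\delta\Gamma$ and $\mathrm{Id}+\delta\Gamma^\circ$, both of trace $O(N)$. By Cauchy–Schwarz, $\delta\|\Gamma-\Gamma^\circ\|_*\le C\sqrt{\epsilon_0}\,N$, which proves the first claim.

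For the second claim, we use a test function that vanishes to high order at zero. For an integer $j\ge1$, let
$$\phi(x)=\int_0^1\frac{(1-\cos ux)^j}{u^2}\,du,\qquad\text{so that}\qquad c_j\min\{|x|^{2j},|x|\}\le\phi(x)\le|x|^{2j}.$$
Expand $(1-\cos u)^j=\sum_{l=1}^jb_l(1-\cos lu)$, and define
$$\psi(x)=\sum_{l=1}^jb_l\int_0^1\frac{1-e^{l^2u^2/2}\cos(lux)}{u^2}\,du .$$
For a standard Gaussian $n$, we have $\mathbb E\psi(x+n)=\phi(x)$. Also, $\psi$ is $C_j$-Lipschitz, because $\int_0^1u^{-1}\sin(au)\,du$ is bounded uniformly in $a$.

Fix one of the two pairs $(r,T)$. For a unit vector $w$, put $U=\langle p-\bar p,w\rangle$, and call $w$ *bad* if $\mathbb E_\mu(|U|-r)_+>1/T$. Since $\sqrt\delta\,r\le1$, a bad vector satisfies
$$\mathbb E\psi(\langle\Xi,w\rangle)=\mathbb E_\mu\phi(\sqrt\delta\,U)\ge c_j\,\delta^jr^{2j-1}/T .$$
Lemma 12 bounds the variance of $U$ under every linear tilt of $\mu^\circ$. So $U$ is sub-Gaussian under $\mu^\circ$, and $\mathbb E\psi(\langle\Xi^\circ,w\rangle)\le C_j\delta^j$.

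Suppose that $j$ is bounded and $r^{2j-1}/T\to\infty$. Then every bad vector has $\mathbb E\langle\Xi-\Xi^\circ,w\rangle^2\ge c\,(\delta^jr^{2j-1}/T)^2$. By (10), an orthonormal family of bad vectors has size at most
$$C\epsilon_0N\Big(\frac T{\delta^jr^{2j-1}}\Big)^2 .\tag{11}$$

For $(r_1,T_1)$, take $j=6$. Then $r_1^{11}/T_1=\delta^{-1/10}/6\to\infty$, and (11) is at most $C\delta^{1/5}N$.

For $(r_2,T_2)$, take the least $j$ with $r_2^{2j-1}\ge T_2/\delta$. This $j$ is bounded in terms of $K$, and minimality gives $r_2^{2j-1}\le M\delta^{-4}$. Since $r_2\ge m^2$, we have $\sqrt\delta\,r_2=m^{-\eta}\ge r_2^{-\eta/2}$. Hence
$$\delta^jr_2^{2j-1}=\sqrt\delta\,(\sqrt\delta\,r_2)^{2j-1}\ge\sqrt\delta\,(M\delta^{-4})^{-\eta/2}\ge\delta^{3/2}M^{-\eta/2},$$
and (11) is at most $C\delta^5N$.

For each pair, choose a maximal orthonormal family of bad vectors. The subspace $E$ orthogonal to both families has codimension $o(N)$ and contains no bad vector. ∎
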